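# On the Role of the Diagonal in the Supremum-Norm Test for the Equality of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much the supremum-norm test for the equality of $k$ covariance functions pays for scanning the whole covariance surface instead of its diagonal, the variance function. For Gaussian data with continuous paths, we show that at small significance levels it pays nothing: the two limiting null distributions have asymptotically equivalent tails, and their critical values merge. No stationarity or local expansion of the covariance function is required. The common tail is expressed through the supremum of a single curve. We then fix the level and consider stationary data on a long interval, where a phase transition in the number of groups appears. The null maximum comes from the off-diagonal part when $k=2$ and from the diagonal when $k\ge4$. When $k=3$ the two parts compete, the limit law is not Gumbel, and the diagonal wins with the universal probability $0.6557\ldots$. Three examples illustrate the results.

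Short Title: The diagonal in the supremum-norm covariance test

## 1 Introduction

Comparing the covariance functions of several functional samples is a basic problem of functional data analysis. Panaretos et al. (2010) and Fremdt et al. (2013) gave two-sample tests based on principal components. For $k$ samples, Guo, Zhou and Zhang (2016) proposed the supremum $T_{\max}$, over all pairs of time points, of the between-group sum of squares of the sample covariance functions. They expressed its null limit as the supremum of a chi-square field on a square, and reported that simulating this field was too expensive for their numerical study. Supremum norms of covariance surfaces are also used by Dette and Kokot (2020), with bootstrap calibration.

The statistic $T_{\max}$ is not studentized, and for Gaussian data its pointwise variance is largest on the diagonal. This suggests a question which does not seem to have been asked. Does the off-diagonal part of the surface affect the critical value at all? Concentration inequalities place a high maximum near the points of largest variance, but they do not settle the question, because a neighborhood of these points ordinarily contributes an extra constant or power of the level to the tail.

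Exact tails of Gaussian and chi-square suprema are usually obtained by the double-sum method, which needs local expansions of the variance and the correlation; see Pickands (1969), Piterbarg (1996), Liu and Ji (2015) and the survey by Dębicki et al. (2026). For covariance matrices, Cai et al. (2013) obtained a Gumbel limit for the largest studentized entry, a setting in which the diagonal is negligible. For Gaussian Wigner matrices, a diagonal variance equal to twice the off-diagonal variance is known to be critical for extreme principal minors; see Dong et al. (2026) and the references therein. These matrix results do not cover continuous surfaces, and do not exhibit a transition in the number of groups.

In this paper, we answer the question for every Gaussian process with continuous paths at small levels, and for stationary processes on long intervals at fixed levels. The proofs use the relation between tails and Laplace transforms due to Lifshits (1994), and the Wills functional of a Gaussian process, studied by Vitale (1996) and Mourtada (2023). The main step is an exact tensor identity which shows that, near the diagonal, the covariance field is a small perturbation of an average of two diagonal values.

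The main results are stated in Section 2 and illustrated in Section 3. All proofs are collected in the Appendix.

## 2 Main Results

Consider $k\ge2$ independent functional samples on a compact interval $\mathcal T$, with sizes $n_i$, sample covariance functions $\hat\gamma_i$ and pooled sample covariance function $\hat\gamma$. Put

$$SSB_n(s,t)=\sum_{i=1}^k(n_i-1)[\hat\gamma_i(s,t)-\hat\gamma(s,t)]^2,\qquad T_{\max}=\sup_{s,t\in\mathcal T}SSB_n(s,t).$$

Its diagonal version $D_{\max}=\sup_t SSB_n(t,t)$ tests only the equality of the variance functions.

Let $d=k-1$, let $\gamma$ be the common covariance function under the null hypothesis, and let $v\sim GP(0,\gamma)$ be a centered Gaussian process with this covariance. Let $\mathbf w=(w_1,\dots,w_d)^T$ have i.i.d. $GP(0,\varpi)$ components, where

$$\varpi[(s,t),(s',t')]=\gamma(s,s')\gamma(t,t')+\gamma(s,t')\gamma(s',t).$$

The null limit of $T_{\max}$ in Theorem 1 of Guo, Zhou and Zhang (2016), and its diagonal counterpart, are

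$$T_0=\sup_{s,t\in\mathcal T}|\mathbf w(s,t)|^2,\qquad D_0=\sup_{t\in\mathcal T}|\mathbf w(t,t)|^2.\tag{2.1}$$

All our results concern these limits, so the sample sizes tend to infinity first. We use the following assumptions.

### Assumption A

1. The process $v$ has continuous paths, and $\max_t\gamma(t,t)=1$.
2. For all $s,t\in\mathcal T$, $\gamma(s,t)>-1$.

The normalization in A1 is only a choice of units. Assumption A2 merely excludes two points of maximal variance with correlation $-1$.

To state error rates, let $\omega(h)=\mathrm E\sup_{|s-t|\le h}|v(s)-v(t)|$, and define

$$\lambda=\sqrt u,\qquad H=\log\lambda+\inf_{0<h\le1}\{\log(1/h)+\lambda\omega(h)\},\qquad \epsilon=H/\lambda.\tag{2.2}$$

Under A1 we have $\omega(h)\to0$ as $h\to0$, and hence $\epsilon\to0$ as $u\to\infty$. If $\gamma$ is Hölder continuous, Dudley's entropy bound gives $\epsilon=O(u^{-1/2}\log u)$.

**Theorem 1.** *Under Assumption A1, for every $k\ge2$, as $u\to\infty$,*

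$$P(D_0>u)\le P(T_0>u)\le\{1+O(\epsilon)\}P(D_0>u).$$

*If $C_\alpha$ and $C_\alpha^D$ are the upper $\alpha$-quantiles of $T_0$ and $D_0$, then $C_\alpha-C_\alpha^D\to0$ as $\alpha\to0$.*

Theorem 1 has two statistical consequences. Firstly, small p-values can be approximated by simulating the diagonal alone. With the 180 design points of Guo, Zhou and Zhang (2016), this means 180 locations instead of 16290. Secondly, $T_{\max}\ge D_{\max}$ for every data set. Hence the level-$\alpha$ covariance test rejects whenever the variance test of level $P(D_0>C_\alpha)=\alpha\{1-o(1)\}$ does. At small levels, the ability to detect differences in correlation comes for free.

We next identify the tail. With $\bar\Phi$ denoting the standard normal survival function, define the effective number of points of a single curve by

$$N(u)=P\Big\{\sup_{t\in\mathcal T}v(t)>\sqrt u\Big\}\Big/\bar\Phi(\sqrt u).\tag{2.3}$$

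**Theorem 2.** *Under Assumptions A1 and A2, as $u\to\infty$,*

$$P(T_0>u)=\{1+O(\epsilon)\}\,N(u)\,P(2\chi^2_{k-1}>u),$$

*and the same holds for $D_0$.*

Thus the multiplicity correction for the whole surface is that of one curve, and it does not depend on $k$. Every exact tail formula for a Gaussian process satisfying A1 and A2 gives one for the test.

Theorems 1 and 2 keep $\gamma$ fixed. When the correlation range is short relative to $\mathcal T$, the many off-diagonal pairs may compensate for their smaller variance. We study this regime under the following assumption.

### Assumption B

1. $\mathcal T=[0,L]$ and $\gamma(s,t)=r(s-t)$, where $r(0)=1$ and $v$ has continuous paths.
2. For large $t$, $r$ is differentiable and $|r(t)|+|r'(t)|=O(t^{-\kappa})$ for some $\kappa>0$.

Assumption B allows long-range dependence, and imposes nothing at the origin beyond continuity of the paths. In this setting $N$ denotes (2.3) for the interval $[0,1]$. Choose $u_L$ such that

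$$L\,N(u_L)\,P(2\chi^2_{k-1}>u_L)\to1,$$

and put

$$b_L=u_L+(3-k)\log\frac{u_L}8+2\log\Big\{\frac12\Gamma\Big(\frac{k-1}2\Big)\Big\},\qquad O_0=\sup_{|s-t|\ge1}|\mathbf w(s,t)|^2.\tag{2.4}$$

**Theorem 3.** *Under Assumption B, as $L\to\infty$, we have $u_L\sim4\log L$ and $T_0-\max(D_0,O_0)\to0$ in probability. Moreover, for all real $z,z'$,*

$$P(D_0\le u_L+z,\ O_0\le b_L+z')\to\exp\big(-e^{-z/4}-e^{-z'/2}\big).$$

The sign of $3-k$ in (2.4) determines the outcome. Let $\alpha_L=P(T_0>C^D_\alpha)$ be the size of the covariance test when it is run with the critical value of the variance test.

**Corollary 1.** *Under Assumption B, for fixed $\alpha\in(0,1)$ and $L\to\infty$, the following hold.*

*(i) If $k=2$, then $P(D_0>O_0)\to0$, $\ P(T_0\le b_L+z)\to\exp(-e^{-z/2})$ and $\alpha_L\to1$.*

*(ii) If $k=3$, then*

$$P(T_0\le u_L+z)\to\exp\big(-e^{-z/4}-\tfrac12e^{-z/2}\big),$$

$$P(D_0>O_0)\to\sqrt{2\pi e}\,\bar\Phi(1)=0.6557\ldots,\qquad \alpha_L\to1-(1-\alpha)\exp\{-\tfrac12\log^2(1-\alpha)\}.$$

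*(iii) If $k\ge4$, then $P(D_0>O_0)\to1$, $\ P(T_0\le u_L+z)\to\exp(-e^{-z/4})$ and $\alpha_L\to\alpha$.*

The same trichotomy can be computed directly for a symmetric $M\times M$ array with independent $2\chi_d^2$ entries on the diagonal and $\chi_d^2$ entries above it. Theorem 3 shows that the continuous surface behaves like this array with $M=LN(u_L)$, whatever the roughness of the curves. Part (i) also shows that Theorem 1 cannot hold uniformly in $\gamma$ when $k=2$. The separation there is slow, since $b_L-u_L=\log(\pi u_L/32)$.

## 3 Applications to Three Examples

### 3.1 Brownian Data

For Brownian motion on $[0,1]$, the reflection principle gives $N(u)=2$. Hence

$$P(T_0>u)=2P(2\chi_{k-1}^2>u)\{1+O(u^{-1/2}\log u)\}.$$

For twice the standard Brownian bridge, $P(\sup v>\lambda)=e^{-\lambda^2/2}$, and so $P(T_0>u)\sim\sqrt{2\pi u}\,P(2\chi^2_{k-1}>u)$.

### 3.2 Powered Exponential Correlations

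Let $r(t)=\exp(-|t|^p)$ with $0<p\le2$. Pickands' theorem gives $N(u)\sim\mathcal H_pu^{1/p}$ on $[0,1]$, where $\mathcal H_p$ is the Pickands constant. For fixed $L$, it follows that

$$P(T_0>u)\sim L\mathcal H_pu^{1/p}P(2\chi^2_{k-1}>u).$$

Across the diagonal, the variance and the correlation of $\mathbf w$ vary with the same exponent $p$. This is the boundary case in which the double-sum method usually produces an additional constant of Piterbarg type. Here there is none.

For three groups of Ornstein–Uhlenbeck curves ($p=1$, $\mathcal H_1=1$), we may take $u_L=4\log(4L\log L)$. By Corollary 1, calibration on the diagonal at the nominal level 5% has limiting size 5.12%.

### 3.3 Non-Gaussian Data

Gaussianity of the data cannot be dropped. Let $v(t)=(1-t)\xi_1+t\xi_2$ on $[0,1]$, with independent random signs $\xi_1,\xi_2$. Then

$$v(s)v(t)-\gamma(s,t)=(s+t-2st)\xi_1\xi_2.$$

The limiting field of $SSB_n$ is therefore $(s+t-2st)^2\chi_d^2$. Its supremum over the square is exactly four times its supremum over the diagonal.

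## Appendix

Write $\sigma_t^2=\gamma(t,t)$ and $\Theta=H/\lambda^2$, so that $\Theta H=\lambda^2\Theta^2=\epsilon^2$. Throughout, $\lambda$ is large, $\theta$ ranges over the unit sphere $S^{d-1}$, and $g$ is a standard Gaussian vector.

Represent $\gamma(s,t)=\langle\phi_s,\phi_t\rangle$ in a Hilbert space. Let $\mathbf G$ be a vector of $d$ independent isonormal processes on its tensor square. We may take

$$\mathbf w(s,t)=\mathbf G(\phi_s\otimes\phi_t+\phi_t\otimes\phi_s)/\sqrt2.$$

The increment variances of $w_i$ are at most those of $2\{v(s)+v'(t)\}$, with $v'$ an independent copy of $v$. Hence $\mathbf w$ has a continuous version by the Marcus–Shepp comparison theorem.

We use the Sudakov–Fernique inequality and the following standard facts (Ehrhard 1983; Ledoux 2001). Let $F$ be the finite supremum of a separable Gaussian field with arbitrary mean and variances at most $V$.

- (F1) $\mathrm Ee^{\xi F}\le\exp(\xi\mathrm EF+\xi^2V/2)$ for $\xi>0$.
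- (F2) $F\overset d=q(Z)$, where $Z\sim N(0,1)$ and $q$ is nondecreasing, convex and $\sqrt V$-Lipschitz.
- (F3) If $f$ is a smooth function of $g$ with $|\nabla f|^2\le V$, and $M=\mathrm Ee^{\xi f}$, then $\mathrm E[\xi fe^{\xi f}]\le M(\log M+\xi^2V/2)$.

Call a centered continuous Gaussian field $X$ *admissible* if it is indexed by a subset of a product of at most $K$ copies of $S^{d-1}$ and $\mathcal T$, and

$$a^X_{ij}:=\tfrac12\mathrm E(X_i-X_j)^2\le K\Big\{\sum_l|\theta_l-\theta_l'|^2+\sum_l\|\phi_{t_l}-\phi_{t_l'}\|^2\Big\},$$

where $i$ and $j$ have coordinates $(\theta_l,t_l)$ and $(\theta'_l,t'_l)$. The field may depend on $\lambda$. Constants $C,c$ and all $O$-terms depend only on $K$, $k$ and $\gamma$.

If $X$ has maximal variance $V$ and $\mu\ge0$ is continuous, put

$$W(X,\mu)=\mathrm E\exp\sup_i\{\lambda X_i-\lambda^2V/2-\mu_i\}.$$

This is a Wills functional with a drift. It is multiplicative over sums of independent fields with separate indices.

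### A.1 Three Lemmas

**Lemma 1.** *If $X$ is admissible with variances at most $V$, then for $0<\xi\le K\lambda$ and $0<x\le KV\lambda$,*

$$\mathrm Ee^{\xi\sup X}\le e^{\xi^2V/2+CH},\qquad P(\sup X>x)\le e^{-x^2/(2V)+CH}.$$

*Proof.* Cut each sphere into pieces of diameter $1/\lambda$, and each copy of $\mathcal T$ into intervals of length $h$. This gives at most $(C\lambda/h)^C$ cells. By Sudakov–Fernique, the expected supremum on each cell is at most $C\{1/\lambda+\omega(h)\}$. Apply (F1), sum over the cells and optimize in $h$. Markov's inequality gives the second bound. ∎

The next lemma is a uniform version of the relation of Lifshits (1994).

**Lemma 2.** *Let $X$ be admissible with maximal variance $V\in[1/K,K]$, attained at an index where $\mu=0$. Then, uniformly in $|y|\le K$,*

$$P\Big\{\sup_i(X_i-\mu_i/\lambda)>V\lambda+y\Big\}=\bar\Phi\Big(\frac{V\lambda+y}{\sqrt V}\Big)W(X,\mu)\,e^{O(\epsilon)}.$$

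*Proof.* By rescaling $X$ and $\lambda$, assume $V=1$. Let $F$ be the supremum on the left. By (F2), $F\overset d=q(Z)=Z+\psi(Z)$ with $\psi$ convex and nonincreasing. Also $\psi\ge0$, because $F$ dominates a standard normal variable. A shift of $Z$ and Jensen's inequality give

$$\mathrm Ee^{\xi F-\xi^2/2}=\mathrm Ee^{\xi\psi(Z+\xi)}\ge e^{\xi\psi(\xi)}.\tag{A.1}$$

Taking $\xi=\lambda/4$ and using Lemma 1, we get $\psi(\lambda/4)=O(\epsilon)$. By convexity, $\psi$ is $O(\epsilon)$ on $[\lambda/2,\infty)$, with Lipschitz constant $O(\epsilon/\lambda)$ there.

Now take $\xi=\lambda$ in the middle term of (A.1). The event $Z\ge-\lambda/2$ contributes at most $e^{\lambda\psi(\lambda)}\mathrm Ee^{C\epsilon|Z|}$. Its complement contributes

$$e^{-\lambda^2/2}\mathrm E[e^{\lambda q(Z)};Z<\lambda/2]\le e^{-\lambda^2/2+\lambda q(\lambda/2)/2}\,\mathrm Ee^{\lambda F/2}\le e^{-\lambda^2/8+CH}.$$

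Hence $\log W=\lambda\psi(\lambda)+O(\epsilon)$.

Finally, $P(F>\lambda+y)=\bar\Phi(z)$, where $z=\lambda+y-\psi(z)=\lambda+O(1)$. On this range $-(\log\bar\Phi)'=\lambda+O(1)$. Therefore

$$\log\bar\Phi(z)-\log\bar\Phi(\lambda+y)=\psi(z)\{\lambda+O(1)\}=\lambda\psi(\lambda)+O(\epsilon).\qquad∎$$

Mourtada (2023) proved that the Wills functional is monotone in the increments. We need a two-sided estimate in which distant pairs of indices may be distorted by a constant factor.

**Lemma 3.** *Let $X,Y$ be admissible fields on the same index set, each with a constant variance in $[1/K,K]$. Suppose that $0\le\mu\le KH$ and, for all pairs of indices,*

$$|a^X-a^Y|\le Ka(\Theta+a),\qquad a=\min(a^X,a^Y).\tag{A.2}$$

*Then $W(X,\mu)=W(Y,\mu)e^{O(\epsilon^2)}$.*

*Proof.* Adding one independent normal variable to all coordinates of a field changes neither $W$ nor the increments. So we may assume that both variances equal $V$. By monotone convergence, we may assume that there are $n<\infty$ indices. Take $X,Y$ independent and write

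$$Z_i=\sqrt{1-\tau}X_i+\sqrt\tau Y_i=\langle z_i,g\rangle,\qquad y_i=Z_i-\mu_i/\lambda,$$

$$F=\beta^{-1}\log\sum_ie^{\beta y_i},\qquad p_i=e^{\beta(y_i-F)},\qquad M(\tau)=\mathrm Ee^{\lambda F}.$$

Here $\beta$ is large, depending on $n$ and $\lambda$. Note that $a^Z\ge a$ and, by Lemma 1, $|\log M-\lambda^2V/2|\le CH$. Gaussian interpolation gives

$$M'(\tau)=\frac{\lambda(\beta-\lambda)}2\,\mathrm E\Big[e^{\lambda F}\sum_{i,j}p_ip_j(a^Y_{ij}-a^X_{ij})\Big].$$

Let $R=\{(i,j):a^Z_{ij}>A\Theta\}$, with a constant $A$ to be chosen. Put $S=\beta\sum_{i,j}p_ip_ja^Z_{ij}$, and let $S_R$ be the same sum restricted to $R$. By (A.2),

$$|M'|\le C(1+A)\lambda\Theta\,\mathrm E[e^{\lambda F}S]+C\lambda\,\mathrm E[e^{\lambda F}S_R].\tag{A.3}$$

As a function of $g$, $F$ satisfies $\Delta F=S$ and $|\nabla F|^2=V-S/\beta$. Also $\langle g,\nabla F\rangle=\sum p_iZ_i\le F+KH/\lambda$. For any smooth Lipschitz $Q$, integration by parts therefore yields

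$$\mathrm E[e^{\lambda Q}S]\le\mathrm E\big[e^{\lambda Q}\{F+KH/\lambda-\lambda\langle\nabla Q,\nabla F\rangle\}\big].\tag{A.4}$$

Taking $Q=F$ and using (F3), we obtain

$$(1-\lambda/\beta)\,\mathrm E[e^{\lambda F}S]\le\lambda^{-1}M(\log M-\lambda^2V/2+KH)\le CHM/\lambda.$$

So the first term of (A.3) is at most $C(1+A)\epsilon^2M$.

For the second term, suppose $R$ is nonempty and take

$$Q=(2\beta)^{-1}\log\sum_{(i,j)\in R}e^{\beta(y_i+y_j)}.$$

Then $Q\le F$, $|\nabla Q|^2\le V$ and $S_R\le2V\beta e^{-2\beta(F-Q)}$. Splitting according to whether $F-Q\le1/\lambda$ gives

$$e^{\lambda F}S_R\le e^{1+\lambda Q}S+2V\beta e^{-2\beta/\lambda}e^{\lambda F}.$$

The last term is negligible for large $\beta$. By (A.4) and Lemma 1,

$$\mathrm E[e^{\lambda Q}S]\le C\lambda\,\mathrm Ee^{\lambda Q}+\mathrm E[e^{\lambda F}(F-3\lambda V)_+]\le C\lambda\,\mathrm Ee^{\lambda Q}+1,$$

where we used $(x)_+\le e^{\lambda x}$. The field $(Z_i+Z_j)/2$ on $R$ is admissible and has variances at most $V-A\Theta/2$. Hence $\mathrm Ee^{\lambda Q}\le Me^{CH-AH/4}$, with $C$ independent of $A$. Since $H\ge\log\lambda$, a large fixed $A$ makes the second term of (A.3) at most $\lambda^{-2}M\le\epsilon^2M$.

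Thus $|M'|\le C\epsilon^2M$. Integrate over $\tau\in[0,1]$ and let $\beta\to\infty$. ∎

### A.2 Proof of Theorem 1

The lower bound is trivial. Lemma 2, applied to $\theta^T\mathbf w(t,t)/2$, gives for bounded $y$

$$\frac{P(\sqrt{D_0}>\lambda+y)}{P(\sqrt{D_0}>\lambda)}=\frac{\bar\Phi\{(\lambda+y)/\sqrt2\}}{\bar\Phi(\lambda/\sqrt2)}\,e^{O(\epsilon)}.\tag{A.5}$$

*Step 1: localization.* Let $\varrho$ be the correlation of $v(s)$ and $v(t)$, and let $\nu=\{(1+\varrho^2)/2\}^{1/2}$. The variance of $\theta^T\mathbf w(s,t)$ is $2\sigma_s^2\sigma_t^2\nu^2$. Put

$$J=\{(s,t):\sigma_s\sigma_t\nu\ge1-A\Theta\}.$$

By Lemma 1, the probability that $|\mathbf w|$ exceeds $\lambda$ outside $J$ is at most $\exp(-\lambda^2/4-AH/4+CH)$. For a large fixed $A$, this is at most $\epsilon\bar\Phi(\lambda/\sqrt2)\le\epsilon P(D_0>u)$. On $J$, each of $\sigma_s$, $\sigma_t$ and $|\varrho|$ is $1-O(\Theta)$.

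*Step 2: two fields.* For $(s,t)\in J$, let $x=\phi_s/\sigma_s$ and $y=\operatorname{sign}(\varrho)\phi_t/\sigma_t$. Put $m=(x+y)/2$ and $e=(x-y)/2$. Then $m\perp e$, $\|e\|^2=O(\Theta)$ and

$$\tfrac12(x\otimes y+y\otimes x)=m\otimes m-e\otimes e,\qquad\tfrac12(x\otimes x+y\otimes y)=m\otimes m+e\otimes e.$$

Both tensors have norm $\nu$. Define $B_\pm=(m\otimes m\pm e\otimes e)/\nu$ and $X^\pm=\theta^T\mathbf G(B_\pm)/\sqrt2$. Explicitly,

$$X^-=\operatorname{sign}(\varrho)\frac{\theta^T\mathbf w(s,t)}{2\sigma_s\sigma_t\nu},\qquad X^+=\frac1{4\nu}\theta^T\Big\{\frac{\mathbf w(s,s)}{\sigma_s^2}+\frac{\mathbf w(t,t)}{\sigma_t^2}\Big\}.$$

Both fields have variance $1/2$. They are admissible, because $B_\pm$ is Lipschitz in $(\phi_s,\phi_t)$ on each of the parts $\varrho>0$ and $\varrho<0$ of $J$, and these parts are uniformly separated.

*Step 3: comparison of increments.* Mark a second index by primes. Expanding the inner products gives the identity

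$$a^{X^-}-a^{X^+}=\frac{\theta^T\theta'}{\nu\nu'}\big(\langle m,e'\rangle^2+\langle m',e\rangle^2\big).\tag{A.6}$$

Viewed as operators, $B_+$ has the eigenvector $m$ and $B'_+$ has the eigenvector $e'$. Thus

$$\langle(B_+-B_+')m,e'\rangle=\big(\|m\|^2/\nu-\|e'\|^2/\nu'\big)\langle m,e'\rangle.$$

The factor in parentheses is at least $1/2$. So $\langle m,e'\rangle^2\le C\Theta\|B_+-B'_+\|^2$, and the same bound holds for $\langle m',e\rangle^2$. Since $0\le\langle B_+,B'_+\rangle\le1$, we also have

$$|\theta^T\theta'|\,\|B_+-B_+'\|^2\le2-2\theta^T\theta'\langle B_+,B_+'\rangle=4a^{X^+}.$$

Hence (A.6) is $O(\Theta)a^{X^+}$, which implies (A.2).

*Step 4: conclusion.* Put $\mu=\frac12\lambda^2\{(\sigma_s\sigma_t\nu)^{-1}-1\}$. Then $0\le\mu\le CH$, and $\mu=0$ when $s=t$ maximizes the variance. The event $\sup_J|\mathbf w|>\lambda$ is exactly $\sup(X^--\mu/\lambda)>\lambda/2$. By Lemmas 2 and 3, its probability is $e^{O(\epsilon)}$ times that of $\sup(X^+-\mu/\lambda)>\lambda/2$. The latter event implies, for some $(s,t)\in J$,

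$$\sqrt{D_0}>\lambda\frac{2\sigma_s\sigma_t}{\sigma_s^2+\sigma_t^2}\ge\lambda-C\lambda\Theta^2.$$

Since $\lambda^2\Theta^2=\epsilon^2$, (A.5) bounds its probability by $e^{O(\epsilon)}P(D_0>u)$. This proves the tail bound.

Finally, (A.5) gives $P(D_0>u+z)/P(D_0>u)\to e^{-z/4}$. So, for each $z>0$, we have $P(T_0>C_\alpha^D+z)<\alpha$ for small $\alpha$. Therefore $0\le C_\alpha-C^D_\alpha\le z$ eventually. ∎

### A.3 Proof of Theorem 2

By Theorem 1 it suffices to treat $D_0$. As in Step 1 above, we may restrict both $D_0$ and $\sup v$ to $\{t:\sigma_t^2\ge1-A\Theta\}$, with relative error $O(\epsilon)$. On this set, A2 gives $\varrho\ge-1+c$ for all pairs. Consider

$$X=\frac{\theta^T\mathbf w(t,t)}{2\sigma_t^2},\qquad Y=\frac{\theta^Tg}{\sqrt2}+\frac{v(t)}{\sigma_t},$$

with $g$ and $v$ independent. Their increments are

$$a^X=\tfrac12(1-\theta^T\theta'\varrho^2),\qquad a^Y=\tfrac12(1-\theta^T\theta')+1-\varrho.$$

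Clearly $|a^X-a^Y|\le C(a^Y)^2$. If $a^X$ is small, then $\theta^T\theta'$ and $\varrho^2$ are at least $1-2a^X$, and $\varrho>0$. Hence $a^X\ge ca^Y$ for all pairs, and (A.2) holds.

The restricted events $D_0>u$ and $\sup v>\lambda$ have the form in Lemma 2 for the fields $X$ and $v/\sigma$, with respective drifts

$$\mu=\tfrac12\lambda^2(\sigma_t^{-2}-1),\qquad\mu'=\lambda^2(\sigma_t^{-1}-1).$$

These are $O(H)$ and differ by $\frac12\lambda^2(\sigma_t^{-1}-1)^2=O(\epsilon^2)$. Lemmas 2 and 3 now give

$$P(D_0>u)=e^{O(\epsilon)}\,\bar\Phi(\lambda/\sqrt2)\,W(\theta^Tg/\sqrt2,0)\,W(v/\sigma,\mu').$$

By Lemma 2, up to factors $e^{O(\epsilon)}$, we have $\bar\Phi(\lambda/\sqrt2)W(\theta^Tg/\sqrt2,0)=P(2\chi_d^2>u)$ and $W(v/\sigma,\mu')=N(u)$. ∎

### A.4 Proof of Theorem 3

Define $H$ using the interval $[0,2]$. By stationarity, the lemmas hold with the same constants when each time coordinate ranges over its own translate of $[0,2]$. If $|r(h)|=1$ for some $h\ne0$, then $|r(nh)|=1$ for all $n$, contrary to B2. Hence $\sup_{|h|\ge\eta}|r(h)|<1$ for every $\eta>0$, and A2 holds.

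Lemma 1 gives $1\le N(u)\le e^{CH}$, so $u_L\sim4\log L$. All squared levels below are $(4+o(1))\log L$, and for them $e^{CH}=L^{o(1)}$. By Lemma 2, $N(u')\sim N(u)$ whenever $|\sqrt{u'}-\sqrt u|\le1$. By symmetry we consider only $s\le t$.

*Step 1: diagonal blocks.* Let $p(\ell)=P(\sup_{[0,\ell]}v>\lambda)$. Lemma 1, applied to $v(s)+v(t)$, shows that simultaneous exceedances on two fixed disjoint compact intervals have probability $o(\bar\Phi(\lambda))$. The union and Bonferroni bounds then give, for fixed $0<\eta<\ell\le2$,

$$\ell/\eta-1-o(1)\le p(\ell)/p(\eta)\le\ell/\eta+1.$$

Letting $\eta\to0$ yields $p(\ell)\sim\ell p(1)$. By Theorem 2, for an interval $I$ of fixed length $\ell\le2$,

$$P\Big\{\sup_{t\in I}|\mathbf w(t,t)|^2>u_L+z\Big\}\sim\ell e^{-z/4}/L.\tag{A.7}$$

*Step 2: the band around the diagonal.* Cover $\{|s-t|\le1\}$ by $O(L)$ squares $I\times I$ of side 2. By Theorem 1 and (A.7), the probability that such a square exceeds $u_L+z$ while its diagonal does not is $o(1/L)$. With $S_0=\sup_{|s-t|\le1}|\mathbf w|^2$, it follows that

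$$P(D_0\le u_L+z<S_0)\to0\quad\text{for every }z.\tag{A.8}$$

Let $\rho_1=\sup_{|h|\ge1}|r(h)|$, and fix $0<\delta<(1-\rho_1^2)/(1+\rho_1^2)$. The region $1\le t-s\le L^\delta+2$ is covered by $O(L^{1+\delta})$ unit squares, and the variance of $w_i$ on it is at most $1+\rho_1^2$. By Lemma 1, it contains an exceedance with probability at most

$$L^{1+\delta-2/(1+\rho_1^2)+o(1)}\to0.$$

*Step 3: distant blocks.* Let $I,I'$ be intervals of fixed lengths $\ell,\ell'\le1$, at distance at least $L^\delta-1$. For two points $(s,t),(s',t')\in I\times I'$, put

$$f=r(t-s),\quad f'=r(t'-s'),\quad f_1=r(t-s'),\quad f_2=r(t'-s),$$

$$a_1=1-r(s-s'),\quad a_2=1-r(t-t'),\quad\rho=L^{-\delta\kappa}.$$

For $0<|h|\le1$, choose an integer $n$ with $1\le n|h|\le2$. The triangle inequality gives $1-r(nh)\le n^2\{1-r(h)\}$, whence $h^2\le C\{1-r(h)\}$. By B2, the numbers $f,f',f_1,f_2$ are therefore $O(\rho)$, and their differences are $O(\rho\sqrt{a_1+a_2})$. Now use

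$$ff'-f_1f_2=f(f+f'-f_1-f_2)-(f_1-f)(f_2-f).$$

The sum $f+f'-f_1-f_2$ is the covariance of $v(s')-v(s)$ and $v(t')-v(t)$, so it is at most $a_1+a_2$ in modulus. Hence $f_1f_2=ff'+O(\rho)(a_1+a_2)$. Also $(1+f^2)(1+f'^2)=(1+ff')^2+(f-f')^2$. The correlation of $w_1(s,t)$ and $w_1(s',t')$ is consequently

$$\frac{(1-a_1)(1-a_2)+f_1f_2}{\sqrt{(1+f^2)(1+f'^2)}}=(1-a_1)(1-a_2)+O(\rho)(a_1+a_2).\tag{A.9}$$

Compare $X=\theta^T\mathbf w(s,t)/\sqrt{1+f^2}$ with $Y=\theta^Tg+v(s)+v'(t)$, whose three summands are independent. We have $a^Y=1-\theta^T\theta'+a_1+a_2$. Put $\tilde a=1-\theta^T\theta'(1-a_1)(1-a_2)$. As in Section A.3, $|\tilde a-a^Y|\le C(a^Y)^2$ and $\tilde a\ge ca^Y$. By (A.9), $|a^X-\tilde a|\le C\rho a^Y$. Since $\rho=o(\Theta)$, (A.2) holds.

The factor $\sqrt{1+f^2}$ moves the level by $o(1/\lambda)$, which is harmless by Lemma 2. Lemmas 2 and 3 and Step 1 therefore give, uniformly in the positions of $I$ and $I'$,

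$$P\Big\{\sup_{I\times I'}|\mathbf w|^2>u\Big\}\sim\ell\ell'N(u)^2P(\chi_d^2>u).$$

The usual chi-square tail expansion and (2.4) show that

$$\frac{P(\chi^2_d>u_L)}{P(2\chi_d^2>u_L)^2}\sim\Gamma(d/2)(8/u_L)^{d/2-1}=2e^{(b_L-u_L)/2}.$$

Hence

$$P\Big\{\sup_{I\times I'}|\mathbf w|^2>b_L+z'\Big\}\sim2\ell\ell'e^{-z'/2}/L^2.\tag{A.10}$$

*Step 4: joint exceedances.* Fix $\eta\in(0,1)$, and let $I_i=[i,i+1-\eta]$ for integers $0\le i\le L-1$. We use two types of blocks $B$:

- the diagonals of $I_i\times I_i$, with type $e_B=1$ and level $\lambda_B=\sqrt{u_L+z}$;
- the squares $I_i\times I_j$ with $j-i\ge L^\delta$, with type $e_B=2$ and level $\lambda_B=\sqrt{b_L+z'}$.

Their numbers are asymptotic to $L$ and $L^2/2$. By (A.7), (A.10) and Step 2, restricting $D_0$ and $O_0$ to these blocks changes the probability in the theorem by $O(\eta)+o(1)$.

Let $F_B=\sup_B|\mathbf w|$, and let $V_B$ be the maximal variance of $w_1$ on $B$. Let $\rho_{BB'}$ be the largest absolute covariance of $w_1$ between $B$ and $B'$, divided by $\sqrt{V_BV_{B'}}$. The formula for $\varpi$ gives the following bounds.

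- For two diagonal blocks, $\rho_{BB'}\le\sup r(s-s')^2$.
- For blocks of different types, $\rho_{BB'}=O(\rho)$.
- For two distant blocks, $\rho_{BB'}\le\sup|r(s-s')r(t-t')|+O(\rho)$, because $(t'-s)+(t-s')\ge2L^\delta-2$.

Thus $\rho_{BB'}\le\rho_*<1$ for all distinct blocks. Moreover, for fixed $0<c_0<\delta\kappa$, we have $\rho_{BB'}\le L^{-c_0}$ except for $O(L^{2c_0/\kappa})$ blocks $B'$ for each $B$, all of the same type as $B$.

Let $P_\tau$ be the law under which the covariances between different blocks are multiplied by $\tau\in[0,1]$. Put $l_B=(\lambda_B-1)/\sqrt{V_B}$, so that $l_B^2=(2e_B+o(1))\log L$. Divide the fields $\theta^T\mathbf w$ on $B$ and $B'$ by $\sqrt{V_B}$ and $\sqrt{V_{B'}}$, and add them with weights proportional to $l_B$ and $l_{B'}$. Lemma 1 applied to this sum gives

$$\pi_{BB'}:=\sup_\tau P_\tau(F_B>\lambda_B-1,\ F_{B'}>\lambda_{B'}-1)\le L^{-(e_B+e_{B'})/(1+\rho_{BB'})+o(1)}.$$

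Separating the exceptional pairs from the others, we find

$$\sum_{B\ne B'}\rho_{BB'}\pi_{BB'}\le L^{-c_0+o(1)}+L^{2c_0/\kappa-(1-\rho_*)/(1+\rho_*)+o(1)}.\tag{A.11}$$

For small $c_0$, the right side is at most a negative power of $L$.

*Step 5: asymptotic independence.* We use a smoothed form of the comparison of Berman (1964). Bound $1\{x\le\lambda_B\}$ from above or below by a smooth function $\varphi_B$ with values in $[0,1]$, which differs from the indicator only within $1/\log L$ of $\lambda_B$ and satisfies $|\varphi_B'|\le2\log L$.

Approximate each $F_B$ by a soft maximum over a finite set, as in Lemma 3, and interpolate in $\tau$. Only second derivatives across different blocks occur, and the soft-maximum weights in each block sum to one. Passing to the limit, we obtain

$$\Big|\mathrm E\prod_B\varphi_B(F_B)-\prod_B\mathrm E\varphi_B(F_B)\Big|\le C\log^2L\sum_{B\ne B'}\rho_{BB'}\pi_{BB'}\to0$$

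by (A.11). Moving $\lambda_B$ by $1/\log L$ changes $z$ or $z'$ by $o(1)$. So (A.7) and (A.10) give

$$P(F_B\le\lambda_B\text{ for all }B)\to\exp\{-(1-\eta)e^{-z/4}-(1-\eta)^2e^{-z'/2}\}.$$

Letting $\eta\to0$ proves the joint limit.

In particular, $D_0-u_L$ is tight. Applying (A.8) on a fine finite grid of values of $z$ shows that $S_0-D_0\to0$ in probability. Since $T_0=\max(S_0,O_0)$, the proof is complete. ∎

### A.5 Proof of Corollary 1

By (2.4), $b_L-u_L$ tends to $+\infty$ for $k=2$, equals $-2\log2$ for $k=3$, and tends to $-\infty$ for $k\ge4$. Theorem 3 also shows that $e^{-(C_\alpha^D-u_L)/4}\to-\log(1-\alpha)$. These facts and the joint limit give the laws of $T_0$, the limits of $\alpha_L$, and the limits of $P(D_0>O_0)$ for $k\ne3$. For $k=3$, the substitution $x=e^{-z/4}$ gives

$$P(D_0>O_0)\to\int_0^\infty e^{-x-x^2/2}dx=\sqrt{2\pi e}\,\bar\Phi(1).\qquad∎$$
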